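# Exact Derivatives of All Orders, Almost Everywhere, for Nested Integration and Maximization in $\lambda_S$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The language $\lambda_S$ of Sherman, Michel and Carbin differentiates programs that integrate, optimize and find roots. Its main theorem is consistency: each computed derivative is an interval enclosing the Clarke derivative. That interval may be the whole real line, even throughout an open set on which the program is a polynomial.

We prove an exactness theorem. Every program with $n$ real inputs, built from smooth primitives, $\max$, integration and maximization nested to any depth, has Taylor expansions of all orders outside a set of Hausdorff dimension at most $n-1$. Division, roots, argmax and inner derivatives are covered under explicit side conditions. These conditions admit discontinuous integrands when each discontinuity is shifted by a free offset variable, and the expansions then hold in the mean. Given the constants in the side conditions, an algorithm computes all derivatives up to any fixed order, to any precision, correctly outside a set of inputs of prescribed small measure. For one program with one added smooth primitive, we show that this set cannot be made null, and that every consistent semantics returns $\bot$ for the second derivative everywhere.

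## 1 Introduction

Objectives in learning and graphics often alternate averaging with optimization. An adversary maximizes an expected loss, or a renderer averages the position of a first intersection over a pixel. The ingredients are usually nonsmooth, yet Newton's method and sensitivity analysis need higher derivatives of the result.

Sherman, Michel and Carbin [2021] gave such programs a computable semantics in $\lambda_S$. A program denotes a tower of interval-valued derivatives, and their main theorem says that the tower is *consistent*. That is, if its entry of order $k$ at $x$ is not $\bot=\mathbb R$, then the value function is $C^{k-1}$ near $x$, its $(k-1)$-st derivative is Lipschitz there, and the entry encloses the Clarke Jacobian of that derivative.

Consistency leaves two questions open. Do the higher derivatives of a nested program exist? If they do, can they be computed? We answer both, almost everywhere.

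**Approach.** We do not propagate derivatives through the program. We propagate a bound on how hard its value is to approximate by semialgebraic functions, a measure introduced by Yomdin [1988]. We call a function *tame* if mean error $\varepsilon$ can be reached with complexity $\varepsilon^{-o(1)}$. Tameness survives integration, maximization and, in the presence of an offset, discontinuous operations. It also forces Taylor expansions, with explicit remainders, away from thin sets.

**Contributions.**

1. Derivatives of all orders exist outside a set of codimension one, and each level of the resulting tower is the derivative of the previous one in Whitney's sense (Theorem 5.6). This needs no hypothesis for programs built from globally smooth primitives, $\max$, `integral01` and `max01`. Other programs must satisfy the side conditions of Definition 3.1.
2. For the same programs, given the constants in those conditions, the derivatives are computable to any precision outside a set of measure $2^{-s}$, for any requested $s$ (Theorem 6.1).
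3. When further smooth primitives are allowed, neither the parameter $s$ nor the side conditions can simply be dropped (§7).

Our intervals, unlike those of $\lambda_S$, can be wrong on the exceptional set. The two guarantees complement each other: wherever our derivative exists, it lies in the interval of every consistent tower. We make no claim of practical efficiency.

## 2 Three Programs

**A kink under an integral.** The opening example of $\lambda_S$ is
$$f(x)=\int_0^1\mathrm{ReLU}(y-x)\,dy .$$
On $(0,1)$ it equals $(1-x)^2/2$. The second derivative of the integrand is $\bot$ at $y=x$, so the tower of $f$ has $\bot$ at order two throughout $(0,1)$. Ignoring that point would give $0$, whereas the true value is $1$.

**Nesting.** For smooth $\varphi$, consider
$$f(x)=\max_{u\in[0,1]}\int_0^1\mathrm{ReLU}\Big(\min_{v\in[0,1]}\int_0^1|\varphi(x,u,y,v,z)|\,dz-1\Big)\,dy .$$
This function is Lipschitz, but it is not evident that it has a second derivative anywhere. Our results apply to it with no hypothesis on the kinks or the optimizers.

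**Discontinuity.** The mean depth seen through a pixel has the form
$$f(x,a)=\int_0^1\mathtt{firstRoot}\,(\lambda t.\ \varphi(x,y,t)-a)\,dy .$$
Here $x$ describes the scene, $y$ selects a ray, and $a$ selects the level set that serves as the surface. The integrand jumps at silhouettes. The variable $a$ is an offset in the sense of §3, so this program is covered too.

## 3 Syntax and Semantics

**Normal forms.** $\lambda_S$ is a simply typed lambda calculus with constants. We treat `deriv` as a constant and represent a tangent vector by a curve, so that $\mathrm{Tan}\,A=\mathbb R\to A$. Then `tangent` is postcomposition and `tangentValue` is evaluation at $0$. The coercions for reals are $c\mapsto(c\,0,\mathtt{deriv}\,c\,0)$ and $(x,v)\mapsto\lambda t.\,x+tv$, and the other coercions act componentwise or pointwise.

A term of real type with real free variables, whatever higher types it uses internally, then has a normal form
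$$e::=x\mid\varphi(e,\dots,e)\mid\mathtt{op}\,(\lambda y.e)\mid\mathtt{deriv}\,(\lambda y.e)\,e,$$
where `op` is `integral01`, `max01`, `argmax01`, `cutRoot` or `firstRoot`. A primitive $\varphi$ is $\max$, the square root on $[0,\infty)$, or a *smooth primitive*. The last means a $C^\infty$ function on an open set, given with an algorithm for all its partial derivatives. Constants, arithmetic, $\sin$ and $\exp$ are examples.

**Denotations.** A normal form denotes a partial real function, written with the same letter, by the classical reading of each operator:

- `integral01` is the Lebesgue integral over $[0,1]$, and `deriv` is the ordinary derivative.
- `max01` is the maximum over $[0,1]$, and `argmax01` is the maximizer when it is unique.
- `cutRoot` $g$ is the point to whose left $g>0$ and to whose right $g<0$.
- `firstRoot` $g$ is $\inf(\{y\in[0,1]:g(y)\le0\}\cup\{1\})$.

A *box* is a product of compact nondegenerate rational intervals. A function is *Hölder* on a box if it is defined everywhere there and $|f(x)-f(x')|\le L|x-x'|^\theta$, where $1/\theta$ is a positive integer. A function $g(x,y)$ is *Hölder in $y$* if $g(x,\cdot)$ is Hölder for almost every $x$, with constants independent of $x$. *Lipschitz in $y$* is the case $\theta=1$.

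**Definition 3.1.** The terms *admissible* on a box $B$ are generated by the following rules. Each rule also requires its conclusion to be defined almost everywhere on $B$.

1. *Primitives.* Variables are admissible. So is $\varphi(z_1,\dots,z_m)$ on a box inside the domain of $\varphi$.
2. *Substitution.* $e_0[e_1/z_1,\dots,e_m/z_m]$, if $e_0$ is admissible and Hölder on a box $B'$, each $e_i$ is admissible on $B$, and $(e_1,\dots,e_m)\in B'$ almost everywhere.
3. *Gluing.* $e$, if $B$ is a finite union of boxes on which $e$ is admissible.
4. *Integration.* $\mathtt{integral01}(\lambda y.g)$, if $g$ is admissible on $B\times[0,1]$.
5. *Maximization.* $\mathtt{max01}(\lambda y.g)$, if $g$ is admissible on $B\times J$ and Hölder in $y$, where $J\subseteq[0,1]$ contains a maximizer for almost every $x$.
6. *Stable selection.* An argmax or root of $g$ with value $\rho:B\to J$, if $g$ is admissible and Hölder on $B\times J$ and the following holds there for some $\gamma>0$ and $N\ge1$:
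   - for an argmax, $g(x,\rho(x))-g(x,y)\ge\gamma|y-\rho(x)|^N$;
   - for a root, $g(x,\rho(x))=0$ and $|g(x,y)|\ge\gamma|y-\rho(x)|^N$.

In the last two rules $B=B_0\times A$, where $A$ is the range of a variable $a$, the *offset*, that occurs in neither $g$ nor $u$.

7. *Differentiation.* $\mathtt{deriv}(\lambda y.g)(u+a)$, if $u$ is admissible on $B_0$, $g$ is admissible on $B_0\times J$ and Lipschitz in $y$, and $u+a\in J$ almost everywhere. The summand $u$ may be absent.
8. *Offset selection.* $\mathtt{argmax01}(\lambda y.\,g+ay)$, $\mathtt{firstRoot}(\lambda y.\,g-a)$ and $\mathtt{cutRoot}(\lambda y.\,g-a)$, if $g$ is admissible on $B_0\times J$ and Hölder in $y$. Here $J=[0,1]$ in the first two cases, and $J$ contains the root in the third.

A *certificate* is a derivation together with its boxes and rational constants.

Rule 6 holds locally, with $N\le2$, at transversal roots and nondegenerate maximizers. These are the situations for which $\lambda_S$ has derivative formulas. An inner derivative needs no offset if it is Hölder, by rules 7 and 2. Rules 7 and 8 allow jumps and ask for no transversality. For instance, `deriv relu` $(u+a)$ is a step function of an arbitrary admissible $u$.

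The *total fragment* consists of the normal forms built from variables, globally defined smooth primitives, $\max$, `integral01` and `max01`.

**Proposition 3.2.** *A term of the total fragment is admissible and Lipschitz on every box, and a certificate can be computed from the term and the box.*

*Proof.* By induction, compute a bound and a Lipschitz constant for each subterm. For a primitive, bound its values and first derivatives on a box containing the ranges of its arguments. Integration and maximization over $[0,1]$ preserve both constants. Rules 1, 2, 4 and 5 now apply. ∎

**Derivatives.** Write $\|u\|_h$ for the mean of $|u|$ over $[-h,h]^n$.

**Definition 3.3.** A function $f$ has a *mean expansion of order $k$* at $x$ if some polynomial $T$ of degree at most $k$ satisfies $\|f(x+\cdot)-T\|_h=o(h^k)$. The expansion is *pointwise* if this holds with the supremum in place of the mean. We put $D^\alpha f(x)=\partial^\alpha T(0)$ for $|\alpha|\le k$.

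These are the derivatives of Calderón and Zygmund [1961] and of Peano. Equivalence of norms on polynomials of bounded degree gives
$$|\partial^\alpha P(0)|\le C h^{-|\alpha|}\|P\|_h. \tag{1}$$
Hence $D^\alpha f(x)$ is unique, does not depend on $k$, and is the usual derivative when $f$ is smooth near $x$.

## 4 First-Order Semantics: Tame Maps

### 4.1 Preliminaries

A *sign cell* of a finite family of polynomials is a set on which the family has a prescribed vector of signs in $\{-,0,+\}$. A set has *complexity* at most $D$, where $D\ge2$, if it is a union of sign cells of nonconstant polynomials whose degrees sum to at most $D$. The complexity of a function is that of its graph.

We use four standard facts [Basu et al. 2006; Bochnak et al. 1998].

- **Elimination.** For each $m$ there is a computable $c$ with the following property. A prenex formula with at most $m$ variables in all, whose polynomials have degrees summing to at most $D$, defines a set of complexity at most $D^c$. Those polynomials have at most $D^c$ nonempty sign cells. For rational coefficients the elimination is effective.
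- **Smoothness.** For each $r$, a semialgebraic function on a box is $C^r$ off a closed nowhere dense semialgebraic set. The boundary of a semialgebraic set is nowhere dense.
- **Thom's lemma.** If a family of univariate polynomials is closed under differentiation, each sign cell is empty, a point or an open interval.
- **Milnor's bound.** The real zero set of a polynomial of degree $d\ge1$ in $j$ variables has at most $(2d)^j$ connected components.

By elimination, anything defined by a fixed formula from boundedly many objects of complexity $D$ has complexity at most $D^c$, whatever numerical parameters the formula contains.

Throughout, $c$ and $C$ are computable constants that may change from line to line and never depend on $D$ or $\varepsilon$. Parameters such as $\varepsilon^{1/r}$ may be rounded to powers of two, which affects only these constants. Each construction in §§4–5 is therefore an algorithm on formulas with rational coefficients. We rescale boxes to unit cubes, and bounded functions to have values in $[-1,1]$, when convenient.

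We need one inequality in one variable. If $|u|\le1$ on an open interval $I$ and $u^{(j)}$ is monotone, then
$$|u^{(j)}(t)|\le\big(2j/\operatorname{dist}(t,\partial I)\big)^j. \tag{2}$$
Indeed, on one side of $t$ we have $|u^{(j)}|\ge|u^{(j)}(t)|$. A $j$-th difference on that side, with step $h<\operatorname{dist}(t,\partial I)/j$, equals $h^ju^{(j)}(\xi)$ for some $\xi$ and has modulus at most $2^j$.

**Lemma 4.1.** *Fix $n,r\ge1$, and let $g:[0,1]^n\to[-1,1]$ have complexity at most $D$. There is a nonzero polynomial of degree at most $D^c$ whose zero set $\Sigma$ contains the boundary of the cube, such that $g$ is $C^{r+1}$ off $\Sigma$ and*
$$|\partial^\alpha g(x)|\le C\operatorname{dist}(x,\Sigma)^{-|\alpha|}\qquad(|\alpha|\le r).$$

*Proof.* Let $V=\{0,\dots,r\}^n\setminus\{0\}$. For $1\le j\le r$, no nonzero form of degree $j$ vanishes on $V$. By duality, the operators $\partial_v^j$ with $v\in V$ span all partial derivatives of order $j$.

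Call a point good if it has a neighborhood in the open cube on which $g$ is $C^{r+1}$ and each $\partial_v^jg$, for $v\in V$ and $1\le j\le r+1$, has constant sign. The remaining points form a nowhere dense set of complexity at most $D^c$. Take the product of the polynomials describing it. A sign cell on which none of them vanishes is open, so the zero set $\Sigma$ of the product contains every bad point.

On the ball of radius $\operatorname{dist}(x,\Sigma)$ about $x$, each $\partial_v^jg$ with $j\le r$ is monotone in direction $v$. Apply (2). ∎

**Lemma 4.2.** *Let $\Sigma$ be the zero set of a polynomial of degree $d\ge1$, and let $0<\rho\le1$. The points of $[0,1]^n$ within distance $\rho$ of $\Sigma$ can be covered by $Cd^n\rho^{1-n}$ cubes of side $\rho$. In particular, they have measure at most $Cd^n\rho$.*

*Proof.* Take a grid of mesh $\rho$, translated so that none of its vertices in $[-2,3]^n$ lies on $\Sigma$. It suffices to count the grid cubes that meet $\Sigma\cap[-1,2]^n$, since these and their neighbors give a cover.

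Such a cube has a face of least dimension $j\ge1$ that meets $\Sigma$. The relative boundary of this face misses $\Sigma$. Its relative interior therefore contains a whole component of $\Sigma\cap F$, where $F$ is the flat spanned by the face. There are at most $C\rho^{1-n}$ such flats. Each carries at most $(2d)^n$ components, and each face belongs to at most $2^n$ cubes. ∎

### 4.2 Tame Maps

**Definition 4.3.** A bounded measurable function $f$, defined almost everywhere on a box, is *tame* if for every $\delta>0$ there is $K$ with the following property. For each $0<\varepsilon<1/4$ there is a semialgebraic *approximant* $g$, of complexity at most $K\varepsilon^{-\delta}$, with $\|f-g\|_{L^1}\le\varepsilon$.

It is *effectively tame* if a bound on $|f|$ is given, $K$ is computable from $\delta$, and a formula for $g$ over $\mathbb Q$ is computable from $\delta$ and $\varepsilon$.

By clamping, we always take $g$ with values in a given interval containing those of $f$.

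To prove a new function tame, it is enough to turn approximants of small error $\varepsilon$ and complexity $D$ into one of error $CD^c\varepsilon^\kappa$ and complexity $D^c$, for fixed $\kappa>0$. Indeed, we may take $\delta$ so small that $D^c\le C\varepsilon^{-\kappa/2}$, and then rename the error. All closure statements below also hold for effective tameness, given the constants in their hypotheses.

**Lemma 4.4.** *A tame Hölder function has approximants, with the same form of complexity bound, whose error is at most $\varepsilon$ in the supremum norm.*

*Proof.* Let $g$ be an approximant, and take $\Sigma$ from Lemma 4.1 with $r=1$. Put $t=\varepsilon^{1/(n+1)}$ and $\rho=t^{1/2}$. Let $U$ be the set of points of the cube at distance at least $\rho$ from $\Sigma$.

For $z\in U$, averaging over the ball of radius $t\le\rho/2$ gives
$$|f(z)-g(z)|\le\tau:=C(t^\theta+t/\rho+\varepsilon/t^n).$$
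By Lemma 4.2, every point of the cube is within $\eta=C(D^c\rho)^{1/n}$ of $U$. The function
$$G(x)=\inf_{z\in U}\big(g(z)+L|x-z|^\theta\big)$$
has complexity at most $D^c$ and satisfies $f-\tau\le G\le f+\tau+2L\eta^\theta$. ∎

### 4.3 Primitives and Composition

**Proposition 4.5.**

(a) *Primitives are tame on boxes in their domains. A function that is tame on each box of a finite cover is tame.*

(b) *If $F$ is tame and Hölder on $B'$, and $f=(f_1,\dots,f_m):B\to B'$ has tame components, then $F\circ f$ is tame.*

(c) *If $u$ is tame on $B$, the indicator of $u(x)>a$ is tame on $B\times A$.*

(d) *If $F$ is tame on $B\times J$, $u$ is tame on $B$, and $u(x)+a\in J$ almost everywhere on $B\times A$, then $F(x,u(x)+a)$ is tame on $B\times A$.*

*Proof.* (a) The square root and $\max$ are semialgebraic. For a smooth primitive of $m$ variables, use rational approximations of its Taylor polynomials of degree below $r$, on a grid of mesh $\varepsilon^{1/r}$. The error is $C\varepsilon$, the complexity is $C\varepsilon^{-m/r}$, and $r$ is arbitrary. Approximants on finitely many boxes are combined by cases.

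(b) Let $G$ approximate $F$ uniformly, by Lemma 4.4, and let $g:B\to B'$ approximate $f$. Then $|F\circ f-G\circ g|\le L|f-g|^\theta+\varepsilon$. By Jensen's inequality its integral is at most $C\varepsilon^\theta$.

(c) If $v$ approximates $u$, the indicators of $u(x)>a$ and $v(x)>a$ differ on a set of values $a$ of length at most $|u(x)-v(x)|$.

(d) Let $G$ and $v$ approximate $F$ and $u$, with $v$ clamped so that $v(x)+A\subseteq J$. Translation in $a$ shows that replacing $F$ by $G$ costs at most $\varepsilon$ in $L^1$. By the proof of Lemma 4.1 in one variable, $G(x,\cdot)$ is monotone between at most $D^c$ points. Its total variation is therefore at most $CD^c$, and
$$\int_A|G(x,u(x)+a)-G(x,v(x)+a)|\,da\le CD^c|u(x)-v(x)|.$$
Integrate over $x$. ∎

### 4.4 Differentiation Operator

**Proposition 4.6.** *If $f$ is tame on $B\times J$ and Lipschitz in $y$, then $\partial_yf$ is tame.*

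*Proof.* Let $\Delta_hf(x,y)=(f(x,y+h)-f(x,y))/h$, set to $0$ when $y+h\notin J$. For small $h$, take an approximant $g$ of error $h^2$, and take $\Sigma$ from Lemma 4.1 with $r=2$.

At distance at least $\rho=h^{1/4}$ from $\Sigma$, we have $|\Delta_hg-\Delta_{h/2}g|\le Ch/\rho^2$. The remaining set has measure at most $D^c\rho$, and the difference quotients of $f$ are bounded. Replacing $f$ by $g$ in either quotient costs at most $4h$ in $L^1$. Hence, for one sufficiently small fixed $\delta$,
$$\|\Delta_hf-\Delta_{h/2}f\|_{L^1}\le C(h+h^{1/2}+D^ch^{1/4})\le Ch^{1/8}.$$
The quotients converge boundedly to $\partial_yf$ almost everywhere. Summing over $h,h/2,\dots$ gives $\|\Delta_hf-\partial_yf\|_{L^1}\le Ch^{1/8}$. So for any approximant $g$ of error $h^2$, the function $\Delta_hg$ approximates $\partial_yf$ with error $Ch^{1/8}$. ∎

### 4.5 Taylor Expansions

**Proposition 4.7.** *Let $f$ be tame on $[0,1]^n$, with $n\ge1$, and extend it by zero. Fix $k\ge0$ and $0<\delta<1$. There are a constant $C$ and relatively open sets $E_j$, each covered by $C2^{j(n-1+\delta)}$ cubes of side $2^{-j}$, with the following property. If $m>n$ and a point $x$ of the cube lies in no $E_j$ with $j\ge m$, then some polynomial $T_x$ of degree at most $k$ satisfies*
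$$\|f(x+\cdot)-T_x\|_h\le2^{Cm}h^{k+1}\qquad(0<h\le2). \tag{3}$$
*If $f$ is Hölder, the same statement holds with the supremum in place of the mean. If $f$ is effectively tame, $C$ is computable.*

*Proof.* Put $r=2k+4$, $\rho_j=2^{-j}$ and $h_j=\rho_j^2$. Choose an approximant $g_j$ of error $h_j^{n+k+2}$, and let $\Sigma_j$ come from Lemma 4.1 with this $r$. Let $E_j$ be the set of points at distance less than $\rho_j$ from $\Sigma_j$. If the exponent in Definition 4.3 is small enough, Lemma 4.2 gives the required cover.

For $j\ge m$, let $P_j$ be the Taylor polynomial of $g_j(x+\cdot)$ of degree below $r$. By Lemma 4.1, its remainder on $[-h_j,h_j]^n$ is at most $C(h_j/\rho_j)^r=Ch_j^{k+2}$. Thus
$$\|f(x+\cdot)-P_j\|_{h_j}\le Ch_j^{k+2}. \tag{4}$$
Compare $P_j$ with $P_{j+1}$ on the smaller cube and use (1):
$$|\partial^\alpha P_j(0)-\partial^\alpha P_{j+1}(0)|\le Ch_j^{k+2-|\alpha|}. \tag{5}$$
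Lemma 4.1 also gives $|\partial^\alpha P_m(0)|\le C2^{rm}$.

For $|\alpha|\le k$, the bounds (5) are summable. So $\partial^\alpha P_j(0)$ converges to a limit of modulus at most $C2^{rm}$, and lies within $Ch_j^{k+2-|\alpha|}$ of it. Let $T_x$ have these limits as its derivatives at $0$.

For $|\alpha|>k$, sum (5) from $m$ to $j-1$ and use $h_j\le h_i$:
$$|\partial^\alpha P_j(0)|\,h_j^{|\alpha|-k-1}\le C2^{rm}+C\sum_{i=m}^{j-1}h_i\le C2^{rm}.$$
Consequently $|P_j-T_x|\le C2^{rm}h_j^{k+1}$ on $[-h_j,h_j]^n$. Together with (4), this proves (3) at $h=h_j$. It follows for all $h\le h_m$, since $h_j/h_{j+1}=4$. For $h_m\le h\le2$, it follows from the bounds on $f$ and on the coefficients of $T_x$.

In the Hölder case, take $g_j$ from Lemma 4.4 and use the supremum throughout. ∎

## 5 Higher-Order Primitives

### 5.1 Integration

An integral of a semialgebraic function need not be semialgebraic. Quadrature alone does not help, because a sum of $N$ algebraic functions can have degree exponential in $N$. We therefore pass to piecewise polynomials before adding.

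**Lemma 5.1.** *Fix $n\ge0$ and $r\ge2$. Let $g:[0,1]^{n+1}\to[-1,1]$ have complexity at most $D$, and let $0<\varepsilon<1/4$. There are $N\le D^c\varepsilon^{-2/r}$ disjoint strips $S_i=\{a_i(x)<y<b_i(x)\}$ in the cube, and functions $p_i=\sum_{j<r}c_{ij}(x)y^j$, such that:*

- *$a_i$, $b_i$ and $c_{ij}$ have complexity at most $D^c$;*
- *$|c_{ij}|\le H:=C(N/\varepsilon)^r$;*
- *$\int_0^1\big|g-\sum_i1_{S_i}p_i\big|\,dy\le C\varepsilon$ for every $x$.*

*Proof.* Call $(x,y)$ bad unless $0<y<1$ and $g(x,\cdot)$ is $C^{r+1}$ near $y$, with $(r+1)$-st derivative of constant sign near $y$. The bad set has finite fibers and complexity at most $D^c$. Take polynomials describing it, add $y$ and $y-1$, and close the family under $\partial_y$. The degrees still sum to at most $D^c$.

Consider the at most $D^c$ sign cells $\sigma$ contained in $0<y<1$. By Thom's lemma, the fiber of $\sigma$ over $x$ is empty, a point or an open interval $(s_\sigma(x),t_\sigma(x))$. In the first two cases put $s_\sigma=t_\sigma=0$. The open intervals are disjoint and cover $[0,1]$ up to a finite set. They contain no bad point, since the bad set is a union of sign cells and has finite fibers. By (2), on each of them the function $G(\tau)=g(x,s_\sigma+\tau(t_\sigma-s_\sigma))$ satisfies
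$$|G^{(r)}(\tau)|\le\big(2r/\min(\tau,1-\tau)\big)^r.$$

Cut $[\varepsilon,1-\varepsilon]$ into a geometric mesh of intervals $I$ with $|I|\le\varepsilon^{1/r}\operatorname{dist}(I,\{0,1\})$. This takes at most $C\varepsilon^{-1/r}\log(1/\varepsilon)\le C\varepsilon^{-2/r}$ intervals. On each $I$, Lagrange interpolation of $G$ at $r$ equally spaced interior nodes has error at most $|I|^r\sup_I|G^{(r)}|/r!\le C\varepsilon$.

Index the strips by the $N$ pairs $(\sigma,I)$. Let $(a_i,b_i)$ be the image of the interior of $I$ in $(s_\sigma,t_\sigma)$, and let $p_i$ be the interpolant in the variable $y$. Wherever $b_i-a_i<\varepsilon/N$, reset $a_i$, $b_i$ and $c_{ij}$ to zero.

The uncovered part of each fiber has length at most $3\varepsilon$. The remaining nodes of each strip are at least $\varepsilon/(CN)$ apart, so Lagrange's formula bounds $c_{ij}$ by $H$. Each of $a_i,b_i,c_{ij}$ is defined from $g$ and $\sigma$ by a fixed formula with numerical parameters. ∎

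A *piecewise polynomial of degree $d$ and size $W$* is a function that is a polynomial of degree at most $d$ on each sign cell of a family whose degrees sum to at most $W$. Under addition, sizes add and the degree does not grow. Counting sign cells shows that its complexity is at most $C(W+2)^{c_0}$, where $C$ depends on $d$ and the dimension, but $c_0$ depends only on the dimension.

**Lemma 5.2.** *Fix $n$ and $\delta>0$. There are $c$ and $d$ with the following property. Let $u$ be either*

(a) *a function $[0,1]^n\to[-1,1]$ of complexity at most $D$, or*

(b) *the function $x\mapsto\int_0^1g(x,y)\,dy$, where $g:[0,1]^{n+1}\to[-1,1]$ has complexity at most $D$.*

*Then for $0<\varepsilon<1/4$ there is a piecewise polynomial of degree $d$ and size at most $D^c\varepsilon^{-\delta}$ within $\varepsilon$ of $u$ in $L^1$.*

*Proof.* Case (a) is trivial in dimension $0$. We assume (a) in dimension $n$, for every exponent, and derive (a) in dimension $n+1$ and (b) in dimension $n$.

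Choose $r\ge\max(2,4/\delta)$ and apply Lemma 5.1 to a function $g$ on $[0,1]^{n+1}$. Then $N\le D^c\varepsilon^{-\delta/2}$. Put
$$\varepsilon'=\frac{\varepsilon}{rNH},\qquad\delta'=\frac{\delta}{4(r+1)}.$$
Since $1/\varepsilon'\le D^c\varepsilon^{-2(r+1)}$, we have $(\varepsilon')^{-\delta'}\le D^c\varepsilon^{-\delta/2}$.

For (a), apply the induction hypothesis, with exponent $\delta'$ and error $\varepsilon'$, to each $c_{ij}/H$. This gives piecewise polynomials $q_{ij}$ of size at most $D^c\varepsilon^{-\delta/2}$. The function
$$\sum_i1_{S_i}\sum_{j<r}Hq_{ij}(x)y^j$$
is within $C\varepsilon+rNH\varepsilon'\le C\varepsilon$ of $g$. Its size is at most $ND^c+rND^c\varepsilon^{-\delta/2}\le D^c\varepsilon^{-\delta}$, and its degree depends only on $n$ and $\delta$.

For (b), put $u_i(x)=\int_{a_i(x)}^{b_i(x)}p_i(x,y)\,dy$. This is a fixed polynomial in $a_i$, $b_i$ and the $c_{ij}$. It therefore has complexity at most $D^c$, and $|u_i|\le rH$. Moreover $|u-\sum_iu_i|\le C\varepsilon$. Approximate each $u_i/(rH)$ with exponent $\delta'$ and error $\varepsilon'$, rescale, and add. The same bounds result.

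In both cases, finish by replacing $\varepsilon$ with $\varepsilon/C$. ∎

**Proposition 5.3.** *If $f$ is tame on $B\times[0,1]$, then $x\mapsto\int_0^1f(x,y)\,dy$ is tame.*

*Proof.* Given $\delta$, take $c$ from Lemma 5.2 for the exponent $\delta/(2c_0)$. Only then choose an approximant $g$ of $f$, with error $\varepsilon$ and complexity $D\le K\varepsilon^{-\delta/(2cc_0)}$. Lemma 5.2(b) gives a function within $2\varepsilon$ of $\int f\,dy$ whose complexity is at most $C\varepsilon^{-\delta}$. ∎

### 5.2 Optimization

A mean approximant can have narrow spikes, so its supremum is of no use. We take instead the greatest height that it sustains over a short interval.

**Proposition 5.4.** *If $f$ is tame on $B\times J$ and Hölder in $y$, then $\mu(x)=\max_{y\in J}f(x,y)$ is tame.*

*Proof.* Take $J=[0,1]$ and an approximant $g$ of error $\eta^4$. By elimination, every set $\{y:g(x,y)\ge t\}$ has at most $W=D^c$ components. Put $\ell=\eta/(2W)$, $\tau=4W\eta$, and
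$$G(x)=\sup\{t:\ g(x,\cdot)\ge t\text{ on some interval of length }\ell\}.$$
This function has complexity at most $D^c$.

Outside a set of $x$ of measure $\eta$, we have $\int|f-g|\,dy\le\eta^3$. Fix such an $x$ for which $f(x,\cdot)$ is Hölder. Then $|f-g|>\tau$ only on a set of $y$ of measure at most $\ell/2$. Every interval of length $\ell$ thus contains a point where $g\le\mu+\tau$, so $G\le\mu+\tau$.

On an interval of length $\eta$ containing a maximizer, $f\ge\mu-L\eta^\theta$. Hence $\{y:g\ge\mu-L\eta^\theta-\tau\}$ has measure greater than $\eta/2$, and one of its components is longer than $\ell$. So $G\ge\mu-L\eta^\theta-\tau$. Altogether $\|G-\mu\|_{L^1}\le C(\eta^\theta+W\eta)$. ∎

### 5.3 Root Finding and Argmax

**Proposition 5.5.** *If $g$ is tame, the selections in rules 6 and 8 are tame. Those in rule 6 are also Hölder.*

*Proof.* In rule 6, a root of $g$ is a maximizer of $-|g|$ with the required growth, so it suffices to treat the argmax. Let $G$ be a uniform approximant of $g$. Any $y$ with $G(x,y)\ge\sup G(x,\cdot)-\varepsilon$ satisfies $g(x,y)\ge g(x,\rho(x))-3\varepsilon$. It therefore lies within $(3\varepsilon/\gamma)^{1/N}$ of $\rho(x)$. The infimum of such $y$ is the required approximant. Hölder continuity follows from
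$$\gamma|\rho(x)-\rho(x')|^N\le g(x,\rho(x))-g(x,\rho(x'))\le2L|x-x'|^\theta.$$

We now take the three cases of rule 8.

*Argmax.* The function $\mu(x,a)=\max_y(g(x,y)+ay)$ is tame by Propositions 4.5 and 5.4. It is convex and $1$-Lipschitz in $a$, and every maximizer is a subgradient. So for almost every $(x,a)$ the maximizer is unique and equals $\partial_a\mu$. Apply Proposition 4.6.

*Cut root.* The root equals $\min J+\int_J1[g(x,y)>a]\,dy$. Apply Propositions 4.5(c) and 5.3.

*First root.* The Hölder condition gives
$$w(x,y):=\min_{0\le t\le y}g(x,t)=\min_{0\le t\le1}\big(g(x,t)+L\max(0,t-y)^\theta\big).$$
Thus $w$ is tame by Propositions 4.5(b) and 5.4. The first root equals $\int_0^1 1[w(x,y)>a]\,dy$, and the same two propositions as for the cut root apply. ∎

### 5.4 Exactness

**Theorem 5.6 (Exactness of differentiation).** *Let $f$ be the denotation of a term admissible on a box $B\subset\mathbb R^n$, with $n\ge1$. In particular, the term may be any term of the total fragment. Then $f$ is tame, effectively so from a certificate, and the following hold.*

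1. *Outside a set of Hausdorff dimension at most $n-1$, $f$ has mean expansions of all orders. If $f$ is Hölder, as it is in the total fragment, the same holds for pointwise expansions.*
2. *For all $k,s\ge1$ there are a compact $G\subseteq B$ with $\operatorname{vol}(B\setminus G)\le2^{-s}\operatorname{vol}B$, and a $C^k$ function $F$ on $\mathbb R^n$, such that $D^\alpha f=\partial^\alpha F$ on $G$ for all $|\alpha|\le k$.*
3. *Suppose $f$ has an expansion of order $k\ge1$ at an interior point $x$. Then $(D^\alpha f(x))_{|\alpha|=k}$ lies in the order-$k$ enclosure at $x$ of every consistent tower with value function $f$.*

*Proof.* Tameness follows by induction on the certificate:

| Rule | Propositions |
|---|---|
| 1, 2, 3 | 4.5(a), 4.5(b) |
| 4 | 5.3 |
| 5 | 5.4 |
| 6, 8 | 5.5 |
| 7 | 4.6, then 4.5(d) |

(1) Let $Z_k$ be the set of points without an expansion of order $k$, of the relevant kind. For each $\delta$, Proposition 4.7 gives $Z_k\subseteq\limsup_jE_j$. For $t>n-1+\delta$, the series $\sum_j2^{j(n-1+\delta)}2^{-jt}$ converges, so $\dim Z_k\le n-1+\delta$. Let $\delta$ tend to $0$ and take the union over $k$.

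(2) Take $\delta=1/2$ and $G=B\setminus\bigcup_{j\ge m}E_j$. The complement of $G$ has relative measure at most $C2^{-m/2}$, so some $m\le Cs$ suffices.

Let $x,x'\in G$ and $h=|x-x'|_\infty>0$. Apply (3) at $x'$ with radius $h$, and at $x$ with radius $2h$. By (1),
$$|D^\alpha f(x')-\partial^\alpha T_x(x'-x)|\le C2^{Cm}h^{k+1-|\alpha|}\qquad(|\alpha|\le k).$$
Whitney's extension theorem [1934] says that a jet on a compact set whose remainders are uniformly $o(h^{k-|\alpha|})$ is the jet of a $C^k$ function. This gives $F$.

(3) There is nothing to prove if the enclosure is $\bot$. Otherwise $f$ is $C^{k-1}$ near $x$, with Lipschitz $(k-1)$-st derivative. Let $\psi_h$ be a nonnegative smooth mollifier supported in $[-h,h]^n$. The expansion gives $\partial^\alpha(f*\psi_h)(x)\to D^\alpha f(x)$ for $|\alpha|=k$. The tensors on the left are averages of classical $k$-th derivatives over shrinking neighborhoods of $x$. The Clarke Jacobian is convex, compact and upper semicontinuous [Clarke 1990], so it contains their limit. ∎

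The dimension $n-1$ is attained by $\mathrm{ReLU}(x_1)$.

The theorem counts free offsets among the inputs, but they may also be fixed at almost any value. Choose approximants of error $4^{-j}$ for each rational exponent $\delta$. By Markov's inequality and the Borel–Cantelli lemma, for almost every offset their slices eventually have error at most $2^{-j}$. Almost every slice is therefore tame, and parts 1 and 2 hold for it.

## 6 Computability

A real input is presented, as in $\lambda_S$, by a stream of rational intervals shrinking to it.

**Theorem 6.1.** *There is an algorithm that takes a certificate for $f$ on $B$, integers $k,s,p\ge1$, a multi-index $\alpha$ with $|\alpha|\le k$, and a point $x\in B$. It always halts, and it returns a rational interval of width $2^{-p}$. It has two guarantees.*

1. *There is a compact set $G$, independent of $p$ and $\alpha$, with $\operatorname{vol}(B\setminus G)\le2^{-s}\operatorname{vol}B$, such that the interval contains $D^\alpha f(x)$ for every $x\in G$.*
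2. *At every interior point where $f$ has a mean expansion of order $k$, whether or not it lies in $G$, the intervals converge to $D^\alpha f(x)$ as $p\to\infty$.*

*For the total fragment, the term and the box suffice as input in place of the certificate.*

*Proof.* Rescale $B$ to the unit cube and extend $f$ by zero. By inverting a rational Gram matrix, find a polynomial $\kappa_\alpha$ such that
$$\int_{[-1,1]^n}\kappa_\alpha P=\partial^\alpha P(0)$$
for all polynomials $P$ of degree at most $k$. Define
$$A_hf(x)=h^{-|\alpha|}\int_{[-1,1]^n}\kappa_\alpha(t)\,f(x+ht)\,dt .$$

For rational $h$, this is computable at every $x$. Replacing $f$ by an approximant of error $\varepsilon$ changes it by at most $Ch^{-n-|\alpha|}\varepsilon$. The resulting function of $x$ is Lipschitz, with a computable constant. At rational $x$ it is the integral of a bounded semialgebraic function. Such a function is Riemann integrable, and its upper and lower sums are computable by elimination.

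If $f$ has an expansion $T$ of order $k$ at $x$, then
$$|A_hf(x)-D^\alpha f(x)|\le Ch^{-|\alpha|}\|f(x+\cdot)-T\|_h. \tag{6}$$
Take $G$ and $m$ from the proof of Theorem 5.6(2). By (3), on $G$ the right side of (6) is at most $C2^{Cm}h$ for $h\le1$. The constants and $m$ are computable. Choose a rational $h\le2^{-p}$ that makes this bound at most $2^{-p-2}$. Evaluate $A_hf(x)$ to within $2^{-p-2}$, and return the interval of width $2^{-p}$ centered at the result. This proves the first guarantee.

The second follows from (6), whose right side is $o(1)$ as $h\to0$. The last sentence of the theorem is Proposition 3.2. ∎

For a fixed certificate and order, the proof allows $\log(1/h)=O(p+s)$. The algorithm uses the certificate but does not verify its side conditions.

## 7 Discussion

$\lambda_S$ is designed to accept new primitives, and our theorems allow any smooth primitive. We show that at this level of generality their restrictions are needed. Both examples use an added primitive, so they do not settle what is possible with only arithmetic, $\sin$ and $\exp$.

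### 7.1 The Exceptional Set

**Proposition 7.1.** *There is a smooth primitive $\varphi$ for which the program*
$$f(x)=\int_0^1\mathrm{ReLU}(\varphi(x,y))\,dy$$
*has the following properties on $(0,1)$. Every consistent tower for $f$ is $\bot$ at order two at every point. No algorithm, for almost every $x$ and every stream presenting it, halts with a value within $1$ of $D^2f(x)$.*

*Proof.* Let $\beta(t)=\exp(-1/(t(1-t)))$ on $(0,1)$, and $\beta=0$ elsewhere. Enumerate the rationals of $[0,1]$ as $q_1,q_2,\dots$. Put $\ell_i=2^{-i^2-1}$, $t_i=2^iy-1$, and
$$\varphi(x,y)=\sum_{i\ge1}i\,2^i\ell_i\,\beta(t_i)\,(x-q_i-\ell_it_i).$$
Every differentiated series converges locally uniformly at a computable rate, so $\varphi$ is a smooth primitive. The summands are nonzero on disjoint ranges of $y$. Hence
$$f(x)=\sum_ii\ell_i\int_0^1\beta(t)\,\mathrm{ReLU}(x-q_i-\ell_it)\,dt .$$
It follows that $f'$ is absolutely continuous and that, almost everywhere,
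$$D^2f(x)=w(x):=\sum_ii\,\beta\big((x-q_i)/\ell_i\big).$$

The function $w$ vanishes off a set of measure $\sum_i\ell_i<1/2$, and it is essentially unbounded on every subinterval. So $f'$ is Lipschitz on no interval, which proves the first claim.

Suppose the algorithm exists. Choose a point $x$ at which it succeeds and $D^2f(x)=0$. Present $x$ by intervals that contain it in their interiors. The run reads a finite prefix and returns a value of at most $1$. The same prefix begins a presentation of every point in a neighborhood of $x$. That neighborhood contains a set of positive measure on which $w>2$, a contradiction. ∎

This program belongs to the total fragment, so Theorems 5.6 and 6.1 apply to it. No sharpening of the interval rules of $\lambda_S$ that keeps consistency can therefore yield those theorems.

### 7.2 The Side Conditions

**Proposition 7.2.** *There is a smooth primitive $\varphi$ such that $\mathtt{cutRoot}(\lambda y.\varphi(x,y))$ and $\int_0^1\mathtt{deriv}\ \mathtt{relu}\ (\varphi(x,y))\,dy$ both denote the same nowhere differentiable Hölder function.*

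*Proof.* Let $W:\mathbb R\to(0,1)$ be a rescaled Weierstrass function, which is computable, Hölder and nowhere differentiable. Enumerate rational open discs $U_i$ that miss the graph of $W$ and cover its complement. Let $b_i$ be a computable smooth bump that is positive exactly on $U_i$, scaled to have $C^i$ norm at most $2^{-i}$. Put $\varphi=\sum_i\pm b_i$, with the sign of $W(x)-y$ on $U_i$. Then $\varphi(x,y)$ has the sign of $W(x)-y$ everywhere, and both programs denote $W$. ∎

Thus neither the growth condition of rule 6 nor the offset of rule 7 can be deleted.

## 8 Related Work

| Work | Nested integration and maximization | Orders | Guarantee |
|---|---|---|---|
| Sherman et al. [2021] | yes | all | encloses everywhere; may be $\bot$ on open sets |
| Di Gianantonio et al. [2023] | yes | first | encloses everywhere |
| Lee et al. [2020] | no | all | exact almost everywhere |
| Mazza and Pagani [2021]; Huot et al. [2023] | no | first | exact almost everywhere |
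| This work (admissible terms) | yes | all | exact outside measure $2^{-s}$, for any $s$ |

Several of these works provide general recursion or efficient automatic differentiation. We provide neither.

Dual PCF [Di Gianantonio et al. 2023] is the closest successor to $\lambda_S$ in language features. It has integration, suprema and recursion, and it computes enclosures of directional derivatives. The results of Lee et al., Mazza and Pagani, and Huot et al. are closest in their conclusion. They rest on decompositions into countably many smooth pieces, in languages without integration or maximization as real-valued operators. Conservative derivatives [Bolte and Pauwels 2021] extend to certain integrals [Bolte et al. 2023], at first order.

Teg [Bangaru et al. 2021] and Potto [Michel et al. 2024] differentiate integrals with parametric discontinuities, provided the discontinuities are given by affine conditions or suitable changes of coordinates. Rules 7 and 8 impose no such form, and the discontinuity may itself come from nested integrals and optimizations. The price is an offset and an almost-everywhere conclusion.

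Cluckers and Miller [2011] prove that sums of products of globally subanalytic functions and their logarithms are stable under integration. For programs within that class, this gives piecewise analyticity, which is stronger than our regularity statement. Their theorem does not allow a maximum to be taken between two integrations. Buggenhout et al. [2026] approximate parametric suprema within the class, up to a constant factor.

Our method borrows several ideas.

- Semialgebraic approximation complexity, and its application to maxima of smooth families, are due to Yomdin [1988]; see also Yomdin and Comte [2004].
- The monotonicity argument behind (2) and the geometric mesh come from work on smooth parametrization, surveyed by Yomdin [2015].
- That fast rational approximation forces differentiability almost everywhere goes back to Gonchar [1955] and Dolzhenko [1962]. The telescoping in Proposition 4.7 follows Campanato [1964].
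- Konečný and Neumann [2017] use piecewise polynomials to compute integrals and maxima in one variable.
- The operator $A_h$ is differentiation by integration [Lanczos 1956]. A guarantee indexed by $s$ is in the spirit of layerwise computability [Hoyrup and Rojas 2009].

What we add is the closure of mean approximability under this combination of operators, including the discontinuous ones, and the exactness and computability theorems that follow from it.

## 9 Conclusion

Consistency says that a derivative returned by $\lambda_S$ is never wrong. We have shown that, for the total fragment and for all other admissible programs, derivatives of every order exist outside a set of codimension one. They can be computed to any precision outside a set of arbitrarily small measure. Whether programs with only analytic primitives are smooth on an open set of full measure is a question that our method leaves open.
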